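\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\bS}{\bm{S}}

\title{How Weak Federated $f$-Differential Privacy Composes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weak federated $f$-differential privacy protects a record against one client at a time. We determine how this guarantee composes when clients compute their uploads from the models they received earlier. Suppose that each of $R$ rounds satisfies $\mu$-Gaussian differential privacy towards each of $m$ clients, that different clients receive independent noise, and that $\mu\sqrt R\le1$. Then the optimal privacy parameter of the whole run against a single client is
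\[
\mu\sqrt R\cdot\min\Big\{\Big(1+\frac{(m-1)^2\mu^2}{2\pi}\Big)^{(R-1)/2},\ \sqrt{m-1}\Big\},
\]
up to a factor polylogarithmic in the minimum. The upper bound holds for arbitrary mechanisms, and the lower bound is attained by noisy averaging of one scalar. In particular, the factor $\sqrt{m-1}$ associated with collusion can be incurred when nobody colludes. With many small rounds, this happens at the sharp threshold $\mu\sqrt R=\sqrt{2\pi\log m}/m$. If the noise may be dependent across clients, the optimal parameter is exactly $\mu\sqrt{1+(m-1)^2(R-1)}$.
\end{abstract}

\section{Introduction}

In \emph{federated learning} \cite{mcmahan}, a server and $m$ clients take turns. The clients upload local models, the server returns a helper model to each of them, and the next uploads are computed from these helper models. A client never sees the data of the others, but its helper models carry information about that data.

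Zheng, Chen, Long and Su \cite{zheng} proposed two record-level measures of this information. \emph{Weak federated $f$-differential privacy} concerns what any one client sees, and \emph{strong federated $f$-differential privacy} concerns what all the other clients see together. Their analysis bounds the leakage of one round to one client and composes this bound over rounds. It then composes over clients, which multiplies the parameter of Gaussian differential privacy (GDP) by $\sqrt{m-1}$. In their algorithm the clients add the noise. They also discuss two ways in which the server could supply privacy: by perturbing each helper model, and by passing it through a personalization map. Guarantees obtained in these ways concern one round and one recipient, which leads to the following questions.
\begin{center}
\emph{If every round is private against every single client, how private is the whole run against a single client? Is it any more private than against all the clients together?}
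\end{center}

For $R$ rounds that are each $\mu$-GDP, one would expect the answer $\mu\sqrt R$. The composition theorem does not give this. It conditions on the past outputs of the observer, whereas the next round also depends on the past outputs of everybody else. Each of those clients has learned a little about the record, and passes some of it back to the server. With independent noise, the composition theorem only places the answer between $\mu\sqrt R$ and $\sqrt{m-1}\,\mu\sqrt R$. We know of no better bound in either direction, and we close this polynomial gap up to logarithmic factors. Our contributions are the following.

\begin{enumerate}
\item We prove a composition theorem for the weak notion (Theorem~\ref{thm:upper}). Put
\[
\lambda=\frac{R-1}{2}\log\Big(1+\frac{(m-1)^2\mu^2}{2\pi}\Big).
\]
For arbitrary mechanisms with independent noise, the run is weakly private with parameter $\mu\sqrt R\,\big(1+O(\sqrt\lambda(1+\lambda)e^\lambda)\big)$.

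\item We show that the factor $e^\lambda$, including the constant $2\pi$, cannot be improved until it reaches $\sqrt{m-1}$ (Theorem~\ref{thm:main}). Hence the value $\mu\sqrt R$ is asymptotically correct if and only if it is $o(1/m)$. With many small rounds and a total budget above $\sqrt{2\pi\log m}/m$, assuming that clients do not collude improves the worst-case guarantee by at most a constant factor.

\item We find the leading constant in two cases. With independent noise and fixed $\mu$ and $R$, the optimal parameter is asymptotic to $\mu\sqrt{m(R-1)}$ as $m\to\infty$. With dependent noise it equals $\mu\sqrt{1+(m-1)^2(R-1)}$ (Theorem~\ref{thm:dependent}).
\end{enumerate}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} describes the protocols. Section~\ref{sec:analysis} states the upper and lower bounds, and Section~\ref{sec:threshold} derives the threshold. Proofs are in the appendices.

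\subsection{Related Work}\label{sec:related}

The closest work is \cite{zheng}, whose definitions we use. At user level, the strong notion corresponds to joint differential privacy \cite{kearns} and the weak notion to marginal differential privacy \cite{kannan}. Aliakbarpour et al.\ \cite{aliakbarpour} call the latter $1$-out-of-$t$ privacy, and separate it from joint privacy for tasks in which each client receives one output. Network differential privacy \cite{cyffers} also restricts the adversary to the view of one participant, and has been analyzed for particular decentralized algorithms. Our question is what follows from per-round guarantees alone.

Optimal composition theorems \cite{kairouz,dong} assume that each release is private conditionally on all the earlier releases seen by the adversary. It is known that two perfectly private outputs with dependent noise can jointly reveal a record, by means of a one-time pad \cite{cuff}. Theorem~\ref{thm:dependent} uses this idea, although there the adversary receives only the key.

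Our lower bound amplifies a weak signal by repeated noisy majorities. This idea goes back to von Neumann \cite{vonneumann} and is used for noisy rumor spreading in \cite{feinerman}. Limits on signal propagation in noisy circuits are studied in \cite{evans}. Here the gates are constrained by privacy, clients have unlimited memory, and the signal can be far smaller than the fluctuations of the vote.

Our upper bound compares the protocol with a mean-field approximation, as in work on propagation of chaos; see \cite{jabir} for path-dependent diffusions. We need the exact exponential rate, for mechanisms that need not be additive or symmetric. Comparing two laws through their single-site conditional laws is due to Dobrushin \cite{dobrushin}, and was developed through Glauber dynamics in \cite{reinert,bresler}. We apply this method with an entire transcript as one site, using the maximal agreement couplings of \cite{vollering}. Lemma~\ref{lem:product} is a relative of the max-information bounds for product distributions in \cite{rogers}.

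\section{Federated Learning with Server-Side Noise}\label{sec:model}

There are $m\ge3$ clients and $R\ge2$ rounds. Client $i$ holds a dataset $S^{(i)}$, and $\bS=(S^{(1)},\dots,S^{(m)})$. In round $r$ it receives a helper model $X_{i,r}$, with values in a Polish space. Its \emph{transcript} is $X_i=(X_{i,1},\dots,X_{i,R})$, and its \emph{state} before round $r$ is $(S^{(i)},X_{i,<r})$. Any private coins of the client may be included in its transcript.

A \emph{protocol} specifies, for each $r$, a Markov kernel from the $m$ states to $(X_{1,r},\dots,X_{m,r})$. It has \emph{independent noise} if these $m$ helper models are conditionally independent given the states. We write $M_i(\bS)$ for the law of $X_i$.

\begin{algorithm}[h]
\DontPrintSemicolon
\For{$r=1,\dots,R$}{
Each Client $j$ computes $w_{j,r}\in[-\frac12,\frac12]$ from its state and uploads it\;
The server draws independent $Z_{1,r},\dots,Z_{m,r}\sim\N(0,1)$\;
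Each Client $i$ receives $X_{i,r}=\mu\sum_{j}w_{j,r}+Z_{i,r}$\;
}
\caption{Averaging with server-side noise}\label{alg:avg}
\end{algorithm}

Algorithm~\ref{alg:avg} is the basic example. After rescaling, every client receives the average of the clipped local models plus Gaussian noise. This is the server-side procedure (i) described in Section~2 of \cite{zheng}, with full participation, aggregation weight $\eta=1$, identity personalization maps, and a fresh noise draw for each recipient.

Two remarks delimit the results.
\begin{enumerate}
\item If Client $j$ perturbs its own uploads, as in the \texttt{PriFedSync} algorithm of \cite{zheng}, all the other transcripts are post-processings of those uploads, and ordinary composition applies. It also applies to Algorithm~\ref{alg:avg} if one noise draw is shared by all recipients. In both cases a round is as private against the coalition as against one client. We do not assume this.
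\item In our examples all clients follow the protocol, and the adversary sees only its own transcript. As in any lower bound for composition, the local update rules are chosen to be the worst ones.
\end{enumerate}

\section{Privacy Analysis}\label{sec:analysis}

\subsection{Preliminaries}

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. The trade-off function $T(P,Q)(\alpha)$ is the least type II error of a level-$\alpha$ test of $P$ against $Q$, and $G_s=T(\N(0,1),\N(s,1))$. Let $\rho(P,Q)$ be the least $s$ such that $T(P,Q)\ge G_s$. Equivalently,
\[
\rho(P,Q)=\sup_E\big|\Phi^{-1}(P(E))-\Phi^{-1}(Q(E))\big|,
\]
where events with $P(E)=Q(E)$ contribute zero. We say that $P$ and $Q$ are \emph{within $s$} if $\rho(P,Q)\le s$. Laws at finite distance are mutually absolutely continuous.

\begin{lemma}[\cite{dong}]\label{lem:basic}
\begin{enumerate}
\item[(a)] The function $\rho$ is symmetric, satisfies the triangle inequality, and does not increase under post-processing. Moreover $\TV(P,Q)\le\rho(P,Q)/\sqrt{2\pi}$.
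\item[(b)] Suppose that, for each $r$, the conditional laws of the $r$-th terms of two random sequences, given any common past, are within $s_r$. Then the laws of the sequences are within $(\sum_rs_r^2)^{1/2}$.
\item[(c)] If $\rho(P,Q)\le s$, then $\log\E_P(dQ/dP)^t\le t(t-1)s^2/2$ for $t\ge1$ and for $t\le0$.
\end{enumerate}
\end{lemma}

By (a) and (b), if $P_\theta$ and $Q_\theta$ are within $s$ for all $\theta$, then so are their mixtures under a common mixing law. Taking a product mixing law gives the \emph{mixture rule}: if every member of one family is within $s$ of every member of another, then any mixture of the first is within $s$ of any mixture of the second.

The letters $c$ and $C$ denote positive universal constants that may change from line to line. We write $\|\xi\|_{\psi_2}=\inf\{s:\E e^{\xi^2/s^2}\le2\}$ and use three standard facts \cite[Chapter 2]{vershynin}. This norm is equivalent to $\sup_{p\ge2}\|\xi\|_p/\sqrt p$. For all $t$, we have $\log\E e^{t(\xi-\E\xi)}\le Ct^2\|\xi\|_{\psi_2}^2$. Finally, if $|\xi|\le\xi_1\xi_2$ and $\|\xi_1\|_{\psi_2}\|\xi_2\|_{\psi_2}\le s$, then $\log\E e^{t(\xi-\E\xi)}\le Ct^2s^2$ for $|t|\le c/s$.

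\subsection{Roundwise Privacy}

Write $\bS'^j$ for a dataset that differs from $\bS$ in one record of Client $j$.

\begin{definition}[\cite{zheng}]
A protocol satisfies \emph{weak federated $f$-differential privacy} if $T(M_i(\bS),M_i(\bS'^j))\ge f$ for all $i\ne j$ and all such pairs of datasets. It satisfies the \emph{strong} notion if the same holds for the joint law of $(X_i)_{i\ne j}$.
\end{definition}

We impose the weak notion on each round, and let it protect the memory of a client along with its record.

\begin{definition}\label{def:round}
A protocol is \emph{roundwise $\mu$-GDP} if the following holds for all $r$ and all $i\ne j$. Changing the state of Client $j$, in at most one record and arbitrarily in $X_{j,<r}$, moves the law of $X_{i,r}$ given the states by at most $\mu$ in the distance $\rho$.
\end{definition}

Algorithm~\ref{alg:avg} is roundwise $\mu$-GDP for any local update rules, because its uploads are clipped. We first settle the case in which nothing else is assumed.

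\begin{theorem}\label{thm:dependent}
Every roundwise $\mu$-GDP protocol satisfies weak federated $G_s$-differential privacy with $s=\mu\sqrt{1+(m-1)^2(R-1)}$. For all $m$, $R$ and $\mu$, some such protocol attains the trade-off function $G_s$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:first}.\end{proof}

From now on, protocols have independent noise. Let $\mu^*=\mu^*(m,R,\mu)$ be the least number such that every roundwise $\mu$-GDP protocol with independent noise satisfies weak federated $G_{\mu^*}$-differential privacy. Throughout, $\mu>0$ and
\begin{equation}\label{eq:notation}
n=m-1,\quad\nu=\mu\sqrt R,\quad\sigma=\sqrt n\,\nu,\quad a=\frac{n\mu}{\sqrt{2\pi}},\quad g=\sqrt{1+a^2},\quad\lambda=(R-1)\log g.
\end{equation}
Ordinary composition gives the following baseline.

\begin{lemma}\label{lem:strong}
Every roundwise $\mu$-GDP protocol with independent noise satisfies strong federated $G_\sigma$-differential privacy. Moreover, $\nu\le\mu^*\le\mu\sqrt{1+n(R-1)}\le\sigma$.
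\end{lemma}
\begin{proof}See Appendix~\ref{app:first}.\end{proof}

\subsection{Analysis}

We call Client 1 the \emph{observer} and Client 2, whose record changes, the \emph{source}. The remaining clients are \emph{relays}.

The following heuristic explains the rate $g$. Suppose that changing the record has moved the law of each transcript by a small distance $s$. Under a good coupling, about $ns/\sqrt{2\pi}$ transcripts differ. The next round then leaks $as$, so $s$ becomes $\sqrt{s^2+a^2s^2}=gs$. This is not a proof, because the transcripts are dependent and the number of differences is random. Theorem~\ref{thm:dependent} shows that dependence can change the answer.

The proof has three steps. We couple the transcripts with independent ones, use the coupling to bound what the relays pass on, and add the direct leakage from the source.

A \emph{system} is a roundwise $\mu$-GDP protocol with independent noise whose datasets have been fixed. For two tuples of transcripts, let $d_r(x,x')$ be the number of clients whose transcripts differ within the first $r$ rounds. Put
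\[
\Delta(x,x')=\mu\Big(\sum_{r<R}d_r(x,x')^2\Big)^{1/2},\qquad\delta=\sigma(1+\lambda)g^{R-2}.
\]

\begin{lemma}\label{lem:coupling}
Suppose $\sigma\le c$, and let $X$ be the tuple of transcripts of a system with $n$ clients. Then $X$ can be coupled with a tuple $\bar X$ of mutually independent transcripts so that $\|\Delta(X,\bar X)\|_{\psi_2}\le C\delta$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:coupling}.\end{proof}

A coupling built round by round would add up total variation distances and lose the square root in the composition theorem. We therefore resample whole transcripts, one client at a time.

Next, fix neighboring datasets $\bS$ and $\bS'^2$. In the \emph{masked protocol}, the kernels of the relays are evaluated as if the source held $S^{(2)}$ and some fixed transcript. The kernels of the observer and the source are unchanged. Thus the relays receive nothing from the source directly.

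\begin{lemma}\label{lem:masked}
Suppose $\delta\le c$. On each of the two datasets, the laws of the observer's transcript in the original and the masked protocol are within $C\sigma\delta$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:masked}.\end{proof}

The factor $\sigma$ measures what all the relays together learn about the record. The factor $\delta$ measures how much the observer learns about the fluctuations of their transcripts. Ordinary composition applies to the masked protocol, and we obtain the following.

\begin{theorem}\label{thm:upper}
For all $m\ge3$, $R\ge2$ and $\mu>0$,
\[
\mu^*\le\nu\Big(1+C\sqrt\lambda\,(1+\lambda)\,e^\lambda\Big).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\subsection{Local Updates That Attain the Bound}

All the lower bounds in this section use Algorithm~\ref{alg:avg}, with a source that holds one record $b\in\{-1,1\}$. In the first example, the relays listen for a while and then vote on $b$.

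\begin{lemma}\label{lem:vote}
\begin{enumerate}
\item[(a)] If $\nu\le1$, then $\mu^*\ge\nu(1+c\min\{n\nu,1\})$.
\item[(b)] If $\nu\le1$ and $\sigma\ge C$, then $\mu^*\ge c\sigma$.
\item[(c)] For fixed $\mu$ and $R$, $\liminf_{m\to\infty}\mu^*/\sqrt m\ge\mu\sqrt{R-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:vote}.\end{proof}

Exponential growth requires repeated voting. In Algorithm~\ref{alg:majority}, each client keeps a moving average of its helper models and uploads its sign. The source uploads a value $w(b)$ in each of the first $R_0$ rounds, and zero afterwards.

\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{listening time $R_0$, voting time $N\le R-R_0$, offset $\tau$}
Upload $0$ in rounds $1,\dots,R_0$, and set $V_{i,0}=\tau+R_0^{-1/2}\sum_{r\le R_0}X_{i,r}$\;
\For{$k=0,\dots,N-1$}{
Upload $\frac12\sign(V_{i,k})$ and receive $X_{i,R_0+k+1}$\;
$V_{i,k+1}=(V_{i,k}+aX_{i,R_0+k+1})/g$\;
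}
Upload $0$ in the remaining rounds\;
\caption{Local updates of Client $i\ne2$}\label{alg:majority}
\end{algorithm}

\begin{lemma}\label{lem:majority}
If $\nu\le1$, then for every integer $1\le R_0\le R$,
\[
\mu^*\ge c\,\mu\sqrt{R_0}\,\min\{g^{R-R_0},\sqrt n\}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:majority}.\end{proof}

Combining these examples with Theorem~\ref{thm:upper} gives the main result.

\begin{theorem}\label{thm:main}
Let $\nu\le1$ and $\ell=\min\{\lambda,\frac12\log(m-1)\}$. Then
\[
\frac{c}{1+\ell}\,\sqrt\ell\,e^\ell\ \le\ \frac{\mu^*}{\mu\sqrt R}-1\ \le\ C(1+\ell)\,\sqrt\ell\,e^\ell.
\]
If in addition $\lambda\ge\frac{1+\epsilon}2\log(m-1)$ for some $\epsilon\in(0,1]$, then $c\sqrt\epsilon\,\sigma\le\mu^*\le\sigma$.

For arbitrary fixed $\mu>0$ and $R\ge2$, we have $\mu^*/\sqrt m\to\mu\sqrt{R-1}$ as $m\to\infty$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

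\section{The Threshold}\label{sec:threshold}

Theorem~\ref{thm:main} is easiest to read when a total budget $\nu$ is spread over many rounds.

\begin{corollary}\label{cor:threshold}
Consider a sequence of parameters with $\nu\le1$.
\begin{enumerate}
\item[(a)] We have $\mu^*/\nu\to1$ if and only if $m\nu\to0$.
\item[(b)] Suppose that $m\to\infty$, $m\mu\to0$ and $\nu=(\kappa+o(1))\sqrt{2\pi\log m}/m$ for a fixed $\kappa>0$. Then
\[
\frac{\mu^*}{\nu}=\begin{cases}m^{\kappa^2/2+o(1)},&\kappa\le1,\\ \Theta(\sqrt m),&\kappa>1.\end{cases}
\]
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

For $\kappa<1$ the weak guarantee is polynomially better than the strong guarantee $\sigma$, and for $\kappa>1$ they have the same order. To gain from the absence of collusion at larger budgets, an analysis must use more than the per-round guarantee, such as the form of the local updates.

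The two sides of Theorem~\ref{thm:main} differ by a factor of order $(1+\ell)^2=O(\log^2m)$. We have not determined the correct power of $\ell$.

\appendix

\section{Proofs of Theorem~\ref{thm:dependent} and Lemma~\ref{lem:strong}}\label{app:first}

\begin{proof}[Proof of Theorem~\ref{thm:dependent}]
Condition on $X_{1,<r}$. On either dataset, the law of $X_{1,r}$ is a mixture over the past transcripts of the other $m-1$ clients. By the triangle inequality and the mixture rule, the two mixtures are within $(m-1)\mu$. In round 1 they are within $\mu$. Lemma~\ref{lem:basic}(b) gives the upper bound.

For equality, let the source hold $b\in\{0,1\}$ and let $U$ be a uniform bit. In round 1 the observer receives $(U,\mu b+Z_1)$, and every relay $j$ receives $X_{j,1}=U\oplus b$. In round $r\ge2$ the observer receives
\[
\mu\Big(b+\sum_{j\ge3}(X_{j,1}\oplus U)\Big)+Z_r,
\]
where $U$ is read from its own transcript. The $Z_r$ are independent standard normals, and all other helper models are constant. Each $X_{j,1}$ is uniform, and the state of any client other than the observer changes the bracket by at most one. So the protocol is roundwise $\mu$-GDP. In an actual run the bracket equals $(m-1)b$. The observer therefore sees $U$ and an independent Gaussian vector whose mean moves by $s$ when $b$ changes.
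\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:strong}]
Condition on the past transcripts of all clients except the source. Their next $n$ helper models follow a mixture, over the transcript of the source, of product laws. Any two of these product laws, on either dataset, are within $\sqrt n\,\mu$. The mixture rule and composition give the strong guarantee. Discarding the last helper models of the relays reduces the cost of round $R$ to $\mu$, which gives the upper bound on $\mu^*$. For the lower bound, let the source upload $\pm\frac12$ in every round of Algorithm~\ref{alg:avg}, and let the others upload zero.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:tails}
\begin{enumerate}
\item[(a)] If $\rho(P,Q)\le s$, then $P\big(|\log\frac{dQ}{dP}|>s(1+s+t)\big)\le2e^{-t^2/2}$ for all $t\ge0$.
\item[(b)] Suppose that $|\log\frac{dQ}{dP}|\le s\sqrt B$ for mutually absolutely continuous $P,Q$, where $B\ge0$ and $\E_Pe^B,\E_Qe^B\le C_0$. Then $\rho(P,Q)\le C_1s$ whenever $s\le1/C_1$, where $C_1$ depends only on $C_0$.
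\end{enumerate}
\end{lemma}
\begin{proof}
(a) Assume $s>0$. Let $E$ be either of the two tail events, and suppose that $P(E)=\Phi(z)>0$. Since $(\log\Phi)'(x)\le1+\max\{-x,0\}$ and $\Phi(z-s)\le Q(E)\le\Phi(z+s)$,
\[
s(1+s+t)\le\Big|\log\frac{Q(E)}{P(E)}\Big|\le s(1+s+\max\{-z,0\}).
\]
For $t>0$ this forces $z\le-t$, so $P(E)\le e^{-t^2/2}$.

(b) By symmetry, consider an event with $P(E)=\Phi(z)<\Phi(z')=Q(E)$. Jensen's inequality gives
\begin{equation}\label{eq:event}
\log\frac{\Phi(z')}{\Phi(z)}\le\E_Q\Big[\log\frac{dQ}{dP}\,\Big|\,E\Big]\le s\sqrt{\log\frac{C_0}{\Phi(z')}}.
\end{equation}
By concavity of $\log\Phi$, the left side is at least $(z'-z)\varphi(z')/\Phi(z')$. For $z'\le1$, we have $\varphi(z')/\Phi(z')\ge c(1+|z'|)$, while the square root is at most $1+|z'|$ times a constant depending on $C_0$. Hence $z'-z\le C_1s$. If $z\ge-1$, apply the same argument to the complement of $E$ with $P$ and $Q$ exchanged. The remaining case, $z<-1$ and $z'>1$, contradicts \eqref{eq:event} for small $s$.
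\end{proof}

\begin{lemma}\label{lem:conditional}
Let $\rho(P,Q)\le s\le1$, and let $L$ be the density of $P(\cdot\mid\G)$ with respect to $Q(\cdot\mid\G)$ for a sub-$\sigma$-field $\G$. There is a $\G$-measurable $B\ge1$ with $\E_Pe^B\le2e$ such that
\[
\log\E_P[L^t\mid\G]\le Cs^2B\qquad(|t|\le10).
\]
In particular, the total variation distance between the two conditional laws has $\psi_2$-norm at most $Cs$ under $P$.
\end{lemma}
\begin{proof}
Let $\xi=\log(dP/dQ)$. By Lemma~\ref{lem:tails}(a), $\E_Pe^{\xi^2/s_1^2}\le2$ for some $s_1=Cs$. Put $B=1+\log\E_P[e^{\xi^2/s_1^2}\mid\G]$. By Jensen's inequality, the conditional $\psi_2$-norm of $\xi$ is at most $s_1\sqrt{2B}$. So $\xi_0=\xi-\E_P[\xi\mid\G]$ satisfies
\[
0\le\log\E_P[e^{t\xi_0}\mid\G]\le Ct^2s^2B.
\]
The first claim follows because $L=e^{\xi_0}\E_P[e^{-\xi_0}\mid\G]$. The conditional relative entropy is at most $\log\E_P[L\mid\G]$, so Pinsker's inequality bounds the total variation distance by $Cs\sqrt B$.
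\end{proof}

\begin{lemma}\label{lem:product}
Suppose $\sigma\le c$. Let $V$ have at most $n$ coordinates, which are independent. Let $K(v)$ be a kernel with densities $k(y\mid v)$ that moves by at most $\nu$ when one coordinate of $v$ changes. Put $\bar K=\E K(V)$, with density $\bar k$, and $W_y=k(y\mid V)/\bar k(y)$. There is a function $B\ge1$ with $\int e^B\,d\bar K\le2e$ such that, for almost every $y$,
\[
\log\E W_y^t\le C\sigma^2B(y)\qquad(|t|\le4).
\]
Moreover, $\|\TV(K(V),\bar K)\|_{\psi_2}\le C\sigma$.
\end{lemma}
\begin{proof}
Draw $Y\sim K(V)$. Let $k_j(y\mid V_{\le j})$ be its conditional density given the first $j$ coordinates, and put $L_j=k_j(Y\mid V_{\le j})/k_{j-1}(Y\mid V_{<j})$. Then $\prod_jL_j=k(Y\mid V)/\bar k(Y)$.

Compare the law of $(V_{<j},V_j,Y)$ with that of $(V_{<j},V_j',Y)$, where $V_j'$ is an independent copy of $V_j$. Given the first two components, the laws of $Y$ are mixtures, under a common mixing law, of pairs within $\nu$. So the two joint laws are within $\nu$. They agree on the $\sigma$-field $\G_j$ generated by $(V_{<j},Y)$, and their likelihood ratio is $L_j$. Lemma~\ref{lem:conditional} gives $\G_j$-measurable variables $B_j\ge1$ with $\E e^{B_j}\le2e$ and
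\[
\E[L_j^{2(t-1)}\mid\G_j]\le e^{C\nu^2B_j}.
\]
By successive conditioning, $\prod_jL_j^{2(t-1)}e^{-C\nu^2B_j}$ has mean at most one given $Y$.

Let $\bar B$ be the average of the $B_j$, and put $B(y)=\log\E[e^{\bar B}\mid Y=y]$. Then $B\ge1$ and $\E e^{B(Y)}\le2e$. The Cauchy--Schwarz and Jensen inequalities give, when $C\sigma^2\le1$,
\[
\E W_y^t=\E\Big[\prod_jL_j^{t-1}\,\Big|\,Y=y\Big]\le\E\big[e^{C\sigma^2\bar B}\mid Y=y\big]^{1/2}\le e^{C\sigma^2B(y)}.
\]
It follows that
\[
\big(\E\,\TV(K(V),\bar K)\big)^2\le\int(\E W_y^2-1)\,d\bar K(y)\le(2e)^{C\sigma^2}-1\le C\sigma^2.
\]
One coordinate of $V$ changes $\TV(K(V),\bar K)$ by at most $\nu$. The bounded differences inequality now gives the last claim.
\end{proof}

\begin{lemma}\label{lem:change}
Let $\rho(P,Q)\le s$, and let $W\ge0$ satisfy $\E_PW=1$ and $\Psi=\log\E_PW^2<\infty$. Then $|\log\E_QW|\le s^2/2+s\sqrt{2\Psi}$.
\end{lemma}
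\begin{proof}
We may assume $s,\Psi>0$. Let $L=dQ/dP$, and take norms under $P$. For $p\ge2$ with conjugate exponent $p'$, interpolation between $L^1$ and $L^2$ gives $\log\|W\|_{p'}\le\Psi/p$. By H\"older's inequality and Lemma~\ref{lem:basic}(c),
\[
\log\E_P[WL]\le\Psi/p+(p-1)s^2/2.
\]
The choice $p=2+\sqrt{2\Psi}/s$ gives the upper bound. For $t>0$, Jensen's inequality under the law $W\,dP$, followed by Cauchy--Schwarz and Lemma~\ref{lem:basic}(c), gives
\[
-\log\E_P[WL]\le\frac1t\log\E_P[WL^{-t}]\le\frac{\Psi}{2t}+\frac{(2t+1)s^2}{2}.
\]
Take $t=\sqrt{\Psi/2}/s$.
\end{proof}

\section{Proof of Lemma~\ref{lem:coupling}}\label{app:coupling}

To \emph{freeze} a client at a transcript $y$ means to delete that client and substitute $y$ for its transcript in the remaining kernels. The result is again a system. Let $K_i(x_{-i})$ be the law of the transcript of Client $i$ when all the others are frozen at $x_{-i}$. Write $|_r$ for restriction to the first $r$ rounds. The triangle inequality and composition give
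\begin{equation}\label{eq:path}
\rho\big(K_i(x_{-i})|_r,\,K_i(x'_{-i})|_r\big)\le\mu\Big(\sum_{s<r}d_s(x,x')^2\Big)^{1/2}.
\end{equation}
The same bound holds conditionally on a common value of $X_{i,1}$.

In particular, the laws $K_i(x_{-i})$ have positive densities $k_i(\cdot\mid x_{-i})$ with respect to any fixed one of them. Grouping the factors in the chain rule by client shows that the law $D$ of the system has density
\begin{equation}\label{eq:factor}
\prod_ik_i(x_i\mid x_{-i}).
\end{equation}
We will also use the bound
\begin{equation}\label{eq:nnu}
n^2\nu^2=2\pi a^2R\le8\pi g^2\lambda,
\end{equation}
which follows from $a^2/g^2\le\log g^2=2\lambda/(R-1)$.

\paragraph{The product law.}
Define $\bar D=\bigotimes_i\bar D_i$ by the equations
\[
\bar D_i=\int K_i(x_{-i})\,\bar D_{-i}(dx_{-i}).
\]
The first $r$ rounds of $K_i(x_{-i})$ depend only on the first $r-1$ rounds of $x_{-i}$. So these equations determine consistent laws $\bar D_i|_r$ by induction on $r$. Independent noise implies $\bar D|_1=D|_1$.

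\paragraph{Single-client conditional laws.}
Let $D_i^x$ be the law of $X_i$ under $D$ given $X_{-i}=x_{-i}$ and $X_{i,1}=x_{i,1}$. Let $K_i^x$ and $\bar D_i^x$ be the laws $K_i(x_{-i})$ and $\bar D_i$ conditioned on the first helper model being $x_{i,1}$. Put
\[
e_i(x)=\TV(D_i^x,K_i^x),\qquad\bar e_i(x)=\TV(K_i^x,\bar D_i^x).
\]
We claim that, for $X\sim D$ and $\bar X\sim\bar D$,
\begin{equation}\label{eq:errors}
\|e_i(X)\|_{\psi_2}\le C\sigma,\qquad\|\bar e_i(\bar X)\|_{\psi_2}\le C\sigma.
\end{equation}
For the first bound, keep the kernels of Client $i$, but feed the other kernels a fixed transcript in place of $X_i$. The resulting law $D'$ is within $\sigma$ of $D$ by composition. By \eqref{eq:factor}, the law of $X_i$ under $D'$ given $X_{-i}=x_{-i}$ and $X_{i,1}=x_{i,1}$ is $K_i^x$. Now apply Lemma~\ref{lem:conditional}.

For the second bound, note that the first round of $K_i(x_{-i})$ does not depend on $x_{-i}$. Hence $\bar D_i^x$ is the average of $K_i^x$ over $x_{-i}\sim\bar D_{-i}$. Apply Lemma~\ref{lem:product} conditionally on $\bar X_{i,1}$.

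\paragraph{The coupling.}
Any two laws $P,Q$ of sequences in a Polish space have a coupling under which, simultaneously for all $r$, the first $r$ terms differ with probability exactly $\TV(P|_r,Q|_r)$ \cite[Theorem 1.2]{vollering}. This \emph{maximal agreement coupling} is constructed from minima of measures and conditional laws, so it can be chosen measurably in $P$ and $Q$.

Consider the following Markov chain on pairs $(x,\bar x)$ that agree in round 1. Choose $i$ uniformly, and resample $(x_i,\bar x_i)$ from a maximal agreement coupling of $D_i^x$ and $\bar D_i^{\bar x}$. Start from any coupling of $D$ and $\bar D$ that agrees in round 1. Each component performs a Gibbs update, so the marginals remain $D$ and $\bar D$. Let $(X,\bar X)$ be the state at an independent uniform time in $\{0,\dots,n^{n+1}-1\}$.

Fix $r$ and $2\le p\le n$. Let $I_i$ indicate that the two transcripts of Client $i$ differ within the first $r$ rounds, so that $d_r=\sum_iI_i$. If Client $i$ is chosen, $I_i$ is replaced by a Bernoulli variable with mean $\pi_i=\TV(D_i^x|_r,\bar D_i^{\bar x}|_r)$. By \eqref{eq:path} and Lemma~\ref{lem:basic}(a),
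\begin{equation}\label{eq:Sigma}
\Sigma:=\sum_i\pi_i\le\sum_i\big(e_i(x)+\bar e_i(\bar x)\big)+a\Big(\sum_{s<r}d_s^2\Big)^{1/2}.
\end{equation}
The potential $\sum_{k=1}^{d_r}k^{p-1}$ takes values in $[0,n^p]$. Its expected change in one step, multiplied by $n$, is
\[
\sum_i\Big[(1-I_i)\pi_i(d_r+1)^{p-1}-I_i(1-\pi_i)d_r^{p-1}\Big]\le\Sigma\,(d_r+1)^{p-1}-d_r^p.
\]
Averaging over the $n^{n+1}$ steps gives $\E d_r^p\le\E[\Sigma\,(d_r+1)^{p-1}]+1$. Since $(d_r+1)^p\le d_r^p+p(d_r+1)^{p-1}$, we obtain
\[
\E(d_r+1)^p\le\E\big[(\Sigma+p+1)(d_r+1)^{p-1}\big].
\]
H\"older's inequality yields $\|d_r\|_p\le\|\Sigma\|_p+p+1$.

\paragraph{The recursion.}
Put $\Gamma_r=\sum_{s\le r}\|d_s\|_p^2$, so that $\Gamma_1=0$. By \eqref{eq:errors}, \eqref{eq:Sigma} and Minkowski's inequality in $L^{p/2}$,
\[
\|d_r\|_p\le a\sqrt{\Gamma_{r-1}}+\beta,\qquad\beta=C\sqrt{np}\,(1+n\nu).
\]
This also holds for $p>n$, since then $d_r\le n\le\beta$. With $\eta=1/(1+\lambda)$, it follows that
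\[
\Gamma_r\le\big(1+(1+\eta)a^2\big)\Gamma_{r-1}+(1+\eta^{-1})\beta^2\le g^{2+2\eta}\,\Gamma_{r-1}+(2+\lambda)\beta^2.
\]
If $R=2$, then $\Delta=0$. If $R\ge3$, then $g^{\eta(R-3)}\le e$, so $\Gamma_{R-1}\le e^2(2+\lambda)\beta^2Rg^{2(R-3)}$. Therefore, for all $p\ge2$,
\[
\|\Delta\|_p\le\mu\sqrt{\Gamma_{R-1}}\le C\sqrt p\,\sigma(1+n\nu)\sqrt{1+\lambda}\;g^{R-3}\le C\sqrt p\,\delta,
\]
where the last step uses \eqref{eq:nnu}.\qed

\section{Proof of Lemma~\ref{lem:masked}}\label{app:masked}

Fix one of the two datasets, and note that $\sigma\le\delta\le c$. Write $y$ for the transcript of the observer, $x$ for the other $n$ transcripts, and $K(x)$ and $k(y\mid x)$ for $K_1(x)$ and its density. Let $D_y$ and $\tilde D_y$ be the laws of the original and masked systems with the observer frozen at $y$. By \eqref{eq:factor}, the two densities to be compared are
\[
p(y)=\E_{D_y}k(y\mid X),\qquad\tilde p(y)=\E_{\tilde D_y}k(y\mid X).
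\]

\paragraph{Removing the feedback from the observer.}
Fix any $y_0$ and put $D=D_{y_0}$. Replacing $y_0$ by $y$ moves each of the $n$ kernels of a round by at most $\mu$, and so does masking. Hence $\rho(D,D_y)\le\sigma$ and $\rho(D,\tilde D_y)\le2\sigma$ for every $y$. Define
\[
q(y)=\E_Dk(y\mid X),\qquad\Psi(y)=\log\frac{\E_Dk(y\mid X)^2}{q(y)^2}.
\]
Lemma~\ref{lem:change} gives
\begin{equation}\label{eq:pq}
\Big|\log\frac{p(y)}{q(y)}\Big|,\ \Big|\log\frac{\tilde p(y)}{q(y)}\Big|\ \le\ 2\sigma^2+2\sigma\sqrt{2\Psi(y)}.
\end{equation}
It remains to show that $\Psi$ is of order $\delta^2$, with exponential tails.

\paragraph{Comparison with independent transcripts.}
Let $(X,\bar X)$ be the coupling of Lemma~\ref{lem:coupling} for $D$. From now on $\E$ denotes expectation over this pair, with $y$ fixed. Put $\bar K=\E K(\bar X)$, with density $\bar k$, and write
\[
k(y\mid X)=\bar k(y)\,W_y\,e^{u_y},\qquad W_y=\frac{k(y\mid\bar X)}{\bar k(y)},\qquad u_y=\log\frac{k(y\mid X)}{k(y\mid\bar X)}.
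\]
Lemma~\ref{lem:product} gives a function $B_1\ge1$ with $\int e^{B_1}d\bar K\le2e$ and
\begin{equation}\label{eq:W}
\log\E W_y^t\le C\sigma^2B_1(y)\qquad(|t|\le4).
\end{equation}

By \eqref{eq:path}, $K(X)$ and $K(\bar X)$ are within $\Delta=\Delta(X,\bar X)$. Write $|u_y|=\Delta J_y$, with $J_y=0$ when $\Delta=0$. If $Y$ is drawn from $K(\bar X)$ given $(X,\bar X)$, then Lemma~\ref{lem:tails}(a) and $\|\Delta\|_{\psi_2}\le C\delta$ show that $\|J_Y\|_{\psi_2}\le C$. Thus $\int\E[W_ye^{2c_0J_y^2}]\,d\bar K(y)\le2$ for a universal $c_0>0$. By Cauchy--Schwarz and \eqref{eq:W},
\[
\int\E e^{c_0J_y^2}\,d\bar K(y)\le\Big(2\int\E W_y^{-1}\,d\bar K(y)\Big)^{1/2}\le C.
\]
Put $B_2(y)=1+\log\E e^{c_0J_y^2}$ and $z_y=\sqrt{B_2(y)/c_0}$. Then $\int e^{B_2}d\bar K\le C$, and
\[
\E e^{c_0(J_y-z_y)_+^2}\le1+e^{-B_2(y)}\,\E e^{c_0J_y^2}\le2.
\]
Split $u_y=u'+u''$ with $|u'|\le\Delta z_y$ and $|u''|\le\Delta(J_y-z_y)_+$. The first term has $\psi_2$-norm at most $C\delta z_y$. The second is dominated by a product of two variables with $\psi_2$-norms at most $C\delta$ and $C$. Since $\delta\le c$, Cauchy--Schwarz and the standard sub-Gaussian bounds give
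\begin{equation}\label{eq:u}
\log\E e^{4(u_y-\E u_y)}\le C\delta^2B_2(y),\qquad|\E u_y|\le C\delta\sqrt{B_2(y)}.
\end{equation}

\paragraph{Conclusion.}
Let $B=(B_1+B_2)/2$, so that $B\ge1$ and $\int e^Bd\bar K\le C$. Put $u^0=u_y-\E u_y$. Jensen's inequality gives $\log\E[W_ye^{u^0}]\ge\E\log W_y\ge-\log\E W_y^{-1}$. Hence, by \eqref{eq:W} and \eqref{eq:u},
\begin{align*}
\Psi(y)&=\log\E[W_y^2e^{2u^0}]-2\log\E[W_ye^{u^0}]\\
&\le\tfrac12\log\E W_y^4+\tfrac12\log\E e^{4u^0}+2\log\E W_y^{-1}\le C\delta^2B(y).
\end{align*}
Both quantities in \eqref{eq:pq} are therefore at most $C\sigma\delta\sqrt{B(y)}$, and so $|\log(p/\tilde p)|\le C\sigma\delta\sqrt B$. Similarly,
\[
\log\frac{q(y)}{\bar k(y)}\le\E u_y+\tfrac12\log\E W_y^2+\tfrac14\log\E e^{4u^0}\le C\delta B(y).
\]
For small $\delta$ it follows that $p,\tilde p\le e^{B/2}\bar k$, so $e^{B/2}$ has mean at most $C$ under both $p$ and $\tilde p$. Lemma~\ref{lem:tails}(b), applied with $B/2$, shows that the two laws are within $C\sigma\delta$.\qed

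\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Run the masked protocol on the two datasets, and condition on the past transcripts of all clients except the source. The next helper models of the relays have the same law on both datasets, and are conditionally independent of that of the observer. The two conditional laws for the observer are within $\mu$ by the mixture rule. By composition, the two masked laws of the observer's transcript are within $\nu$.

If $\delta\le c$, Lemma~\ref{lem:masked} and the triangle inequality give $\mu^*\le\nu+C\sigma\delta$. If $\delta>c$, the same inequality follows from $\mu^*\le\sigma$. Finally, by \eqref{eq:nnu},
\[
\sigma\delta=\nu\cdot n\nu\,(1+\lambda)g^{R-2}\le\sqrt{8\pi}\,\nu\sqrt\lambda\,(1+\lambda)e^\lambda.
\]
This proves the theorem.\qed

\section{Proof of Lemma~\ref{lem:vote}}\label{app:vote}

In every round, the source uploads $b/2$ and the observer uploads zero. Relay $j$ uploads zero for $R_0$ rounds and computes
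\[
V_j=R_0^{-1/2}\sum_{r\le R_0}X_{j,r}\sim\N(\theta b,1),\qquad\theta=\mu\sqrt{R_0}/2.
\]
Afterwards it uploads $\phi(V_j)/2$, where $\phi$ is odd and $|\phi|\le1$. The $V_j$ are independent. We compute with $b=1$. By symmetry, any linear statistic $U$ of the observer's transcript with a continuous law gives
\begin{equation}\label{eq:test}
\mu^*\ge2\Phi^{-1}\big(\PP(U>0)\big).
\end{equation}

For (a) and (b), take $R_0=\lceil R/2\rceil$ and $U=R^{-1/2}\sum_rX_{1,r}$. Then $R-R_0\ge R/3$. For any $\gamma\in[0,\nu/6]$, a suitable multiple $\phi$ of the sign function gives
\[
U=\frac\nu2+\gamma H+Z,\qquad H=\sum_{j\ge3}\sign(V_j),
\]
with $Z$ standard normal and independent of $H$. Since $\nu/3\le\theta\le\nu/2\le1/2$, we have $cn\nu\le\E H\le n\nu$. Also $\mathrm{Var}(H)\le n$.

(a) Take $\gamma=\epsilon\min\{\nu,1/n\}$, with $\epsilon\le1/6$. Then $\gamma^2\E H^2\le2\epsilon\gamma n\nu$. As $|\Phi''|\le1$, Taylor's formula gives
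\[
\PP(U>0)=\E\,\Phi(\nu/2+\gamma H)\ge\Phi(\nu/2)+\varphi(1/2)\,\gamma\,\E H-\epsilon\gamma n\nu.
\]
For a small universal $\epsilon$, this is at least $\Phi(\nu/2)+c\gamma n\nu$. Now use \eqref{eq:test} and $(\Phi^{-1})'\ge1$.

(b) Take $\gamma=\nu/6$. Then $\E U\ge c\sigma^2$, and Hoeffding's lemma gives $\log\E e^{t(U-\E U)}\le t^2(1+\sigma^2)/2$. So $\PP(U\le0)\le e^{-c\sigma^2}$ for $\sigma\ge1$. For large $\sigma$, \eqref{eq:test} gives $\mu^*\ge c\sigma$.

(c) Take $R_0=R-1$, $U=X_{1,R}$ and $\phi(v)=[v]_L/L$, where $[v]_L$ is $v$ clipped to $[-L,L]$. Markov's inequality gives
\[
\PP(U\le0)\le\E e^{-2L\theta U/\mu}\le e^{2L^2\theta^2/\mu^2}\big(\E e^{-\theta[V_3]_L}\big)^{m-2}.
\]
As $L\to\infty$, the last expectation tends to $e^{-\theta^2/2}$. Use \eqref{eq:test} and $\Phi^{-1}(1-\alpha)\sim\sqrt{2\log(1/\alpha)}$ as $\alpha\to0$. Letting $m\to\infty$ and then $L\to\infty$ gives $\liminf\mu^*/\sqrt m\ge2\theta=\mu\sqrt{R-1}$.\qed

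\section{Proof of Lemma~\ref{lem:majority}}\label{app:majority}

Let $\kappa_0$ be a large universal constant, chosen below. If $\sigma\ge\kappa_0$, the claim follows from Lemma~\ref{lem:vote}(b). If $n<\kappa_0^2$, it follows from $\mu^*\ge\nu$. So we may assume
\[
\mu\sqrt{R_0}\le\nu<x_0:=\kappa_0/\sqrt n\le1.
\]
Run Algorithm~\ref{alg:majority} with $N$ equal to the smaller of $R-R_0$ and the least integer $k\ge0$ such that $g^kx_0\ge1$. Put
\[
H=g^Nx_0,\qquad H_1=\min\{H,1\}=\min\{g^{R-R_0}x_0,1\}\ge x_0.
\]

\paragraph{Reduction to one dimension.}
For the $n$ clients other than the source, write $V_{i,k}=h_k+\zeta_{i,k}$, where
\[
h_0=\tau+\mu\sqrt{R_0}\,w(b),\qquad\zeta_{i,0}=R_0^{-1/2}\sum_{r\le R_0}Z_{i,r},\qquad\zeta_{i,k+1}=\frac{\zeta_{i,k}+aZ_{i,R_0+k+1}}{g}.
\]
For each $k$, the $\zeta_{i,k}$ are independent standard normals. Let $\hat\Phi_k(h)$ be the fraction of these clients with $h+\zeta_{i,k}>0$, and put $\varepsilon_k=\sup_h|\hat\Phi_k(h)-\Phi(h)|$. The Dvoretzky--Kiefer--Wolfowitz inequality gives $\E\varepsilon_k\le C/\sqrt n$. Almost surely no $V_{i,k}$ vanishes, and the common term satisfies
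\[
h_{k+1}=\frac{h_k+a^2\sqrt{2\pi}\,\big(\hat\Phi_k(h_k)-\frac12\big)}{g}.
\]
Let $\pi(h)$ be the probability that $V_{1,N}>0$ when $h_0=h$. By symmetry $\pi(0)=1/2$. We will show that
\begin{equation}\label{eq:gain}
\pi(x_0)-\pi(0)\ge H_1/20.
\end{equation}

\paragraph{The noiseless recursion.}
Let $F(h)=\big(h+a^2\int_0^he^{-t^2/2}dt\big)/g$ and $x_{k+1}=F(x_k)$. The map $F$ is increasing and $g$-Lipschitz, and for $h\ge0$,
\[
gh-\frac{a^2h^3}{6g}\le F(h)\le gh.
\]
Thus $0\le x_k\le g^kx_0$. If $N\ge1$, then $g^{N-1}x_0<1$, and using $a^2=g^2-1$ we get
\[
x_N\ge g^Nx_0-\sum_{k<N}g^{N-1-k}\,\frac{a^2g^{3k}x_0^3}{6g}\ge H\Big(1-\frac{g^{2N-2}x_0^2}{6}\Big)\ge\frac56H.
\]
If $N=0$, then $x_N=H$.

\paragraph{The fluctuations.}
Start from $h_0=x_0$. The Lipschitz bound gives $|h_N-x_N|\le H\xi$, where
\[
\xi=\frac{\sqrt{2\pi}\,a^2}{x_0}\sum_{k<N}g^{-2-k}\varepsilon_k.
\]
Since $a^2\sum_{k\ge0}g^{-2-k}=(g+1)/g\le2$, we have $\E\xi\le C/\kappa_0$.

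If $\xi\le1/2$, then $h_N\ge H/3$, so $\Phi(h_N)-\frac12\ge H_1/10$. If $\xi>1/2$, then $\Phi(h_N)-\frac12\ge-\min\{H\xi,\frac12\}\ge-H_1\xi$. In both cases,
\[
\Phi(h_N)-\tfrac12\ge H_1\big(\tfrac1{10}-2\xi\big).
\]
The $n$ clients are exchangeable, so $\pi(x_0)=\E\hat\Phi_N(h_N)\ge\E\Phi(h_N)-\E\varepsilon_N$. Moreover, $\E\varepsilon_N\le Cx_0/\kappa_0\le CH_1/\kappa_0$. Hence $\pi(x_0)-\frac12\ge H_1(\frac1{10}-C/\kappa_0)$, which proves \eqref{eq:gain} for large $\kappa_0$.

\paragraph{From a large shift to one record.}
Divide $[0,x_0]$ into at most $2x_0/(\mu\sqrt{R_0})$ intervals, each of length at most $\mu\sqrt{R_0}$. By \eqref{eq:gain}, across one of them $\pi$ increases by at least
\[
\frac{H_1\mu\sqrt{R_0}}{40x_0}=\frac{\mu\sqrt{R_0}}{40}\min\Big\{g^{R-R_0},\frac{\sqrt n}{\kappa_0}\Big\}.
\]
Let $\tau$ be the midpoint of this interval, and choose $w(\pm1)\in[-\frac12,\frac12]$ so that the two values of $h_0$ are its endpoints. The event $V_{1,N}>0$ is determined by the observer's transcript. The last display is therefore a lower bound on the total variation distance between its two laws. Lemma~\ref{lem:basic}(a) completes the proof.\qed

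\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:threshold}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\ell=\lambda$, the upper bound is Theorem~\ref{thm:upper}. Otherwise $\ell=\frac12\log n\ge\frac12\log2$, and it follows from $\mu^*/\nu\le\sqrt n=e^\ell$.

For $t\in(0,1]$, apply Lemma~\ref{lem:majority} with $R_0=1+\lfloor t(R-1)\rfloor$. Since $R_0\ge tR/2$ and $R-R_0\ge(1-t)(R-1)$,
\begin{equation}\label{eq:t}
\mu^*/\nu\ge c\sqrt t\,\min\{e^{(1-t)\lambda},\sqrt n\}.
\end{equation}
The choice $t=1/(1+\ell)$ gives $\mu^*/\nu\ge ce^\ell/\sqrt{1+\ell}$. This proves the lower bound when $\ell$ exceeds a large constant. For bounded $\ell$, use Lemma~\ref{lem:vote}(a) and $\ell\le\lambda\le n^2\nu^2/(4\pi)$.

The second statement follows from \eqref{eq:t} with $t=\epsilon/2$, because $(1-\epsilon/2)(1+\epsilon)\ge1$. The last statement follows from Lemmas~\ref{lem:strong} and~\ref{lem:vote}(c).
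\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
By Theorem~\ref{thm:main}, $\mu^*/\nu\to1$ if and only if $\ell\to0$. This is equivalent to $\lambda\to0$, and hence to $a^2R=n^2\nu^2/(2\pi)\to0$. This proves (a).

Under the assumptions of (b), $a\to0$ and $R\to\infty$, so $\lambda=(\kappa^2/2+o(1))\log m$. Theorem~\ref{thm:main} gives $\log(\mu^*/\nu)=\ell+O(\log(2+\ell))$, which settles the case $\kappa\le1$. Its second statement settles the case $\kappa>1$.
\end{proof}

\end{document}
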